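# One hedge for all law-invariant risk measures: the sharp constant is $2e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusuoka's representation suggests minimizing a law-invariant risk measure by minimizing the average value at risk at each level separately. Different levels call for different strategies, so this gives only a lower bound. We determine exactly how much can be lost in dynamic hedging. In every market with continuous local martingale prices, however incomplete, every integrable claim has a single hedge whose absolute error is optimal up to the factor $2e$ for all law-invariant convex risk measures at once. The constant cannot be improved, even with one traded and one untraded Brownian motion. If a surplus is charged $\kappa$ times as much as a shortfall, the best constant is $e(1+1/\kappa)$ for $0<\kappa\le1$, and no constant exists for $-1\le\kappa\le0$. The construction is an explicit pathwise rule for switching between minimizers of the average value at risk. It also gives non-asymptotic bounds for approximate minimizers, for jumps and for prices with drift.

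**Keywords** Convex risk measure · Average value at risk · Incomplete market · Hedging · Increasing convex order

**Mathematics Subject Classification** 91G70 · 91G20 · 60G44

## 1 Introduction

The seller of a claim in an incomplete market cannot remove all risk by trading, and needs a criterion to rank what remains. Following Artzner, Delbaen, Eber and Heath [1], this is usually a risk measure. We apply risk measures to losses.

**Definition 1.1.** A map $\rho:\mathbb L^\infty\to\mathbb R$ is a *law-invariant convex risk measure* if it is convex and nondecreasing, depends only on the law of its argument, and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$. It is *coherent* if it is also positively homogeneous.

Optimal hedging has been developed one criterion at a time. Föllmer and Sondermann [12] treat the variance, Föllmer and Leukert [10] an expected loss, and Rudloff [21] a convex risk measure. Bühler, Gonon, Teichmann and Wood [3] compute hedges with neural networks. The choice of criterion matters: the variance-optimal hedge can miss the optimal tail risk by an arbitrarily large factor (Example 2.9).

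Among tail criteria, the average value at risk $\mathrm{AVaR}_u$ is especially tractable, because the formula of Rockafellar and Uryasev [20] turns its minimization into that of an expectation. For stochastic gradient Langevin dynamics (SGLD) applied to this formula, see Chu and Tangpi [5] and the recent work of Ding, Sabanis and Zhang [9].

Chu and Tangpi propose to pass from there to general risk measures through Kusuoka's representation [16]. They minimize $\mathrm{AVaR}_u$ for each $u$ and insert the minimal values into the representation. The proof of [5, Theorem 2.6] identifies the result with the minimal risk by moving an infimum inside an integral over $u$. This step lets the strategy depend on $u$, so in general it gives only an inequality. The identity fails even for a payoff that is linear in one scalar decision (see the end of Section 4.2). Their proposal therefore raises two questions. How far can the level-by-level value be from the minimal risk? Can the level-by-level minimizers be merged into one strategy that is good for every risk measure?

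We answer both questions for dynamic hedging. Let prices be continuous local martingales and let $\xi$ be an integrable claim. We construct one self-financing wealth process $V^*$ such that
$$
\rho\Big(\frac{|\xi-V^*_T|}{2e}\Big)\le\inf_V\rho\big(|\xi-V_T|\big)\quad\text{for every law-invariant convex }\rho. \tag{1.1}
$$
The right-hand side may even be replaced by the smaller level-by-level value. The constant does not depend on the claim, the horizon, the filtration or the number of assets, and it is optimal. We also find the optimal constant when $|\cdot|$ is replaced by any other convex, positively homogeneous loss. To our knowledge, no hedge was previously known to satisfy (1.1) with any constant.

The closest earlier results are in interpolation theory. Pisier [19] shows that a bounded function on the circle has one analytic approximant that is nearly best in both $\mathbb L^1$ and $\mathbb L^\infty$. He also shows that simultaneous approximation of this kind is equivalent to a truncation property called $K$-closedness; see also Janson [14]. Varopoulos [22] and Müller [18] truncate continuous martingales by stopping them. Selecting decompositions along two opposite geometric scales goes back to Brudnyi and Krugljak [2] and Cwikel, Jawerth and Milman [6]. We use these ideas, and one should expect them to give (1.1) with some larger constant. In combinatorial optimization, Goel and Meyerson [13] obtain simultaneous approximations by controlling discrete tail sums. The randomly shifted grid used below is borrowed from online bidding, where it also produces the number $e$; see Chrobak, Kenyon, Noga and Young [4].

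The exact constant comes from two further ingredients. The first is Lemma 3.1. If one leaves a hedge at the moment its tolerance interval separates from that of a more conservative hedge, the loss is linear in the relevant region, and optional stopping makes the switch almost free. The second is a claim with lapse risk on which no strategy can beat the resulting bound.

Section 2 describes the construction, states the results and gives examples. Section 3 proves the bounds for the average value at risk. Section 4 treats general risk measures, optimality of the constant and prices with drift.

**Notations.** We write $x^\pm=\max(\pm x,0)$ and $\inf\emptyset=\infty$. The letter $e$ is Euler's number, $\|\cdot\|_p$ is the norm of $\mathbb L^p(\mathbb P)$, and $F_X^{-1}$ is the quantile function of $X$.

## 2 Aggregation technique and main results

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. For $X\in\mathbb L^1$ and $u\in[0,1)$,
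$$
\mathrm{AVaR}_u(X):=\frac1{1-u}\int_u^1F_X^{-1}(v)\,dv=\inf_{q\in\mathbb R}\Big(q+\frac{\mathbb E(X-q)^+}{1-u}\Big). \tag{2.1}
$$
For $u>0$ the infimum is attained at any $u$-quantile. For $X\ge0$ it may be restricted to $q\ge0$. Moreover, $\mathrm{AVaR}_u(X)$ is the supremum of $\mathbb E[ZX]$ over probability densities $Z\le1/(1-u)$; see [11, Chapter 4]. In particular,
$$
\mathbb E[X\mid E]\le\mathrm{AVaR}_{1-\mathbb P(E)}(X)\qquad\text{if }\mathbb P(E)>0. \tag{2.2}
$$

Let $\mathcal M$ be the set of probability measures on $[0,1)$. By Kusuoka's theorem and its extensions [16, 15, 11], every law-invariant convex risk measure on an atomless space has the form
$$
\rho(X)=\sup_{\gamma\in\mathcal M}\Big(\int\mathrm{AVaR}_u(X)\,\gamma(du)-\beta(\gamma)\Big) \tag{2.3}
$$
for some $\beta:\mathcal M\to[0,\infty]$ with infimum zero. We use (2.3) to define $\rho(X)\in(-\infty,\infty]$ for every integrable $X$. We call $\rho$ *spectral* if $\rho=\int\mathrm{AVaR}_u\,\gamma(du)$ for a single $\gamma$.

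### 2.1 Aggregation of average value at risk minimizers

**Assumption 2.1.** The discounted price $S$ is an $\mathbb R^d$-valued càdlàg local martingale. The claim $\xi$ is integrable. The set $I\subseteq\mathbb R$ of admissible initial capitals is a nonempty closed interval.

Thus $I$ is a point if the capital is given, and $I=\mathbb R$ if it is optimized. A *hedge* is a martingale of the form $V=V_0+\int H\,dS$ with $V_0\in I$. The set $\mathcal V$ of hedges is convex. For $\kappa\in[-1,1]$ put
$$
\ell(x):=x^++\kappa x^-,\qquad f(V):=\ell(\xi-V_T),\qquad\overline{\mathrm{AVaR}}_u(f):=\inf_{V\in\mathcal V}\mathrm{AVaR}_u(f(V)).
$$
Up to scaling and reflection, these $\ell$ are all the nonzero convex, positively homogeneous functions on $\mathbb R$. Unless stated otherwise $\kappa\in(0,1]$, and we set
$$
m:=1+1/\kappa,\qquad C_\kappa:=e\,m.
$$
The absolute error corresponds to $\kappa=1$ and $C_1=2e$.

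A method that minimizes $\mathrm{AVaR}_u$ through (2.1) returns a hedge together with a threshold $q$, and the construction uses both. Its input consists of hedges $V^1,\dots,V^J$ and numbers $q_j,b_j\in[0,\infty)$. Here $b_j$ will bound the expected excess of $f(V^j)$ over $q_j$. There are three steps.

*Switching.* Given $U,V\in\mathcal V$ and barriers $c_-,c_+>0$, let
$$
D:=V-U,\qquad\tau:=\inf\{t\in[0,T]:D_t\notin(-c_-,c_+)\}.
$$
If $D_0\in(-c_-,c_+)$, put $U':=V-D_{\cdot\wedge\tau}$. This process equals $U$ up to $\tau$ and holds the positions of $V$ afterwards. Otherwise $\tau=0$, and we put $U':=V-\bar d$, where $\bar d$ is the point of $[-c_-,c_+]$ nearest to $D_0$. In that case $U_0'$ lies between $U_0$ and $V_0$. In both cases $U'\in\mathcal V$, and we call it the *switch from $U$ to $V$*.

*Chaining.* Consider a list $(V^1,q_1),\dots,(V^n,q_n)$ with $0\le q_1<\dots<q_n$. Put $a_k:=m(q_1+\dots+q_k)$ and $U^1:=V^1$. For $k\ge2$, let $U^k$ be the switch from $U^{k-1}$ to $V^k$ with
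$$
c_+=a_{k-1}+q_k/\kappa,\qquad c_-=a_{k-1}/\kappa+q_k.
$$
We call $U^n$ the *chain* of the list.

*Rounding and averaging.* For $\theta\in[0,1)$ and $x>0$, let $\lceil x\rceil_\theta$ be the least number $e^{i+\theta}$, $i\in\mathbb Z$, that is at least $x$. Put $\lceil0\rceil_\theta=0$. Among the points $(\lceil q_j\rceil_\theta,\lceil b_j\rceil_\theta)$, keep those that are minimal for the coordinatewise order, each represented by its smallest index. Order the retained indices $j_1,\dots,j_n$ by increasing first coordinate. Let $U(\theta)$ be the chain of the list $(V^{j_i},q_{j_i})_{i\le n}$. The *aggregate* is
$$
\widetilde V:=\int_0^1U(\theta)\,d\theta.
$$
The retained list can change only when $\theta$ crosses the fractional part of some $\log q_j$ or $\log b_j$. Hence $\widetilde V$ is a convex combination of at most $2J+1$ chains. In particular it belongs to $\mathcal V$ and involves no randomization.

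Jumps enter only through
$$
\Delta:=\max_{i,j}\sup_{0<t\le T}\big|(V^i_t-V^i_{t-})-(V^j_t-V^j_{t-})\big|,
$$
which vanishes if $S$ is continuous.

**Theorem 2.2.** *Let Assumption 2.1 hold, and suppose that $\mathbb E(f(V^j)+\Delta-q_j)^+\le b_j$ for all $j$. Then*
$$
\mathbb E\big(f(\widetilde V)-C_\kappa q_j\big)^+\le C_\kappa b_j\qquad\text{for all }j. \tag{2.4}
$$
*Consequently, for every $u\in[0,1)$,*
$$
\mathrm{AVaR}_u(f(\widetilde V))\le C_\kappa\min_{j\le J}\Big(q_j+\frac{b_j}{1-u}\Big). \tag{2.5}
$$

The bound does not deteriorate as $J$ grows. It follows that errors made at different levels do not accumulate.

**Corollary 2.3.** *Let Assumption 2.1 hold, let $h>0$, and put $u_j:=1-(1+h)^{-j}$ for $j=1,\dots,J$. Suppose that $\Delta\in\mathbb L^1$ and that the pairs $(V^j,r_j)\in\mathcal V\times[0,\infty)$ satisfy*
$$
r_j+\frac{\mathbb E(f(V^j)-r_j)^+}{1-u_j}\le\overline{\mathrm{AVaR}}_{u_j}(f)+\varepsilon.
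$$
*Form the aggregate with $q_j:=r_j+F_\Delta^{-1}(u_j)$ and $b_j:=\mathbb E(f(V^j)+\Delta-q_j)^+$. Then, for all $u\in[0,u_J]$,*
$$
\mathrm{AVaR}_u(f(\widetilde V))\le C_\kappa(1+h)\big(\overline{\mathrm{AVaR}}_u(f)+\mathrm{AVaR}_u(\Delta)\big)+C_\kappa\varepsilon.
$$

For fixed $h$, all levels up to $\delta$ are thus covered by $O(\log\frac1{1-\delta})$ calls to an AVaR solver, whether SGLD or another method. Discrete-time markets are included, with $\Delta$ the largest one-period difference between the gains of the input hedges.

**Remark 2.4.** (i) The position of $\widetilde V$ is always a convex combination of the input positions, so convex trading constraints are preserved. For non-convex constraints, round up to powers of $2$ and omit the averaging. The resulting chain always holds one of the input positions, and the proof gives (2.4) with $4m$ in place of $em$.

(ii) The rule uses only $\kappa$, the numbers $q_j,b_j$ and the paths of the $V^j$. Hence (2.4) holds in every model in which the $V^j$ are martingales and the bounds $b_j$ are valid.

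### 2.2 General convex risk measures

For $\rho$ as in (2.3), define the minimal risk and the level-by-level value by
$$
\overline\rho(f):=\inf_{V\in\mathcal V}\rho(f(V)),\qquad\underline\rho(f):=\sup_{\gamma\in\mathcal M}\Big(\int\overline{\mathrm{AVaR}}_u(f)\,\gamma(du)-\beta(\gamma)\Big).
$$
The second is the quantity on which the estimator of [5] is built. Clearly $\underline\rho(f)\le\overline\rho(f)$. The next two theorems are our main results.

**Theorem 2.5.** *Let Assumption 2.1 hold with $S$ continuous, and let $\kappa\in(0,1]$. There is $V^*\in\mathcal V$ such that*
$$
\mathbb E\big(f(V^*)/C_\kappa-q\big)^+\le\mathbb E\big(f(V)-q\big)^+\qquad\text{for all }V\in\mathcal V,\ q\ge0. \tag{2.6}
$$
*For this one hedge and every law-invariant convex risk measure $\rho$,*
$$
\rho\big(f(V^*)/C_\kappa\big)\le\underline\rho(f)\le\overline\rho(f).
$$
*In particular, every coherent $\rho$ satisfies $\underline\rho(f)\le\overline\rho(f)\le\rho(f(V^*))\le C_\kappa\,\underline\rho(f)$.*

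Inequality (2.6) is domination in the increasing convex order. So it also gives $\mathbb E\phi(f(V^*)/C_\kappa)\le\inf_V\mathbb E\phi(f(V))$ for every nondecreasing convex $\phi$. For $\kappa=1$, the hedge $V^*$ is within $2e$ of the best $\mathbb L^p$ hedge for all $p\in[1,\infty]$.

We call *Brownian market* the model whose filtration is generated by two independent Brownian motions $W$ and $W^\perp$, with $S=W$. Replacing $S$ by a driftless geometric Brownian motion driven by $W$ does not change $\mathcal V$.

**Theorem 2.6.** *Consider the Brownian market, and assume one of the following:*

*(i) $\kappa\in(0,1]$, $I$ is arbitrary and $0<C<e(1+1/\kappa)$;*

*(ii) $\kappa\in[-1,0]$, $I=\{0\}$ and $0<C<\infty$.*

*Then there are a bounded claim and a spectral risk measure with finitely many levels such that $\overline\rho(f)>C\,\underline\rho(f)$. For this claim, no hedge satisfies $\mathrm{AVaR}_u(f(V))\le C\,\overline{\mathrm{AVaR}}_u(f)$ for all $u$.*

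Part (ii) covers the pure shortfall ($\kappa=0$) and the signed loss ($\kappa=-1$). There is nevertheless a positive result for signed positions. The quantity $\rho(X)+\rho(-X)$ is the bid–ask spread of $X$ in the sense of Madan and Cherny [17].

**Corollary 2.7.** *In Theorem 2.5 let $\kappa=1$ and $I=\mathbb R$. Then, for every spectral $\rho$,*
$$
\rho(\xi-V_T^*)+\rho(V_T^*-\xi)\le2e\inf_{V\in\mathcal V}\big(\rho(\xi-V_T)+\rho(V_T-\xi)\big).
$$

### 2.3 Prices with drift

Now let $S$ be a continuous semimartingale, let $p\in(1,\infty)$ and put $p'=p/(p-1)$. Suppose that $S$ is a local martingale under some $\mathbb Q\sim\mathbb P$ whose density process $L$ satisfies
$$
\mathbb E\big[(L_T/L_\tau)^{p'}\mid\mathcal F_\tau\big]^{1/p'}\le K\qquad\text{for all stopping times }\tau\le T. \tag{2.7}
$$
This reverse Hölder condition is familiar from mean-variance hedging [7]. If $dS_t=\sigma_t(\lambda_t\,dt+dW_t)$ with $\int_0^T|\lambda_t|^2dt\le\Lambda$, it holds with $K=\exp(\Lambda/(2p-2))$.

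Let $\mathcal V_p$ be the set of $\mathbb Q$-martingales $V=V_0+\int H\,dS$ with $V_0\in I$ and $V_T\in\mathbb L^p(\mathbb P)$. Risk is still measured under $\mathbb P$.

**Theorem 2.8.** *Assume (2.7) and let $\xi\in\mathbb L^p(\mathbb P)$. There is $V^*\in\mathcal V_p$ such that, for all $u\in[0,1)$,*
$$
\mathrm{AVaR}_u\big(|\xi-V_T^*|^p\big)^{1/p}\le40K\inf_{V\in\mathcal V_p}\mathrm{AVaR}_u\big(|\xi-V_T|^p\big)^{1/p}.
$$
*Hence $\rho\big(|\xi-V_T^*|^p/(40K)^p\big)\le\inf_{V\in\mathcal V_p}\rho(|\xi-V_T|^p)$ for every law-invariant convex $\rho$.*

We do not claim that this constant is optimal.

### 2.4 Examples

In these examples $\kappa=1$ and $I=\{0\}$. We use two facts about the Brownian market, here and in Section 4.2.

First, let the event $A$ be determined by the increment of $W$, or of $W^\perp$, over $[s,t]$, and let $Y$ be bounded and $\mathcal F_s$-measurable. By Itô's representation theorem, $Y(1_A-\mathbb P(A))$ is the terminal value of a bounded stochastic integral with respect to that Brownian motion.

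Second, if $G$ is the terminal value of a bounded stochastic integral with respect to $W^\perp$, then
$$
\mathbb E[GV_T]=0\qquad\text{for every hedge }V. \tag{2.8}
$$
Indeed, the product of the two martingales is a local martingale of class (D) starting at zero.

**Example 2.9 (the variance-optimal hedge).** Split $[0,T]$ into $2n$ intervals. Let $\epsilon_j$ be a fair sign determined by the increment of $W^\perp$ over interval $2j-1$. Let $A_j$ be an event of probability $1/2$ determined by the increment of $W$ over interval $2j$. Put $\nu:=\inf\{j:A_j\text{ occurs}\}$ and $\xi:=\sum_{j\le\nu\wedge n}\epsilon_j$. By (2.8) the variance-optimal hedge is $0$, and its maximal error is $n$. The hedge with $V_T=\sum_{j\le\nu\wedge n}\epsilon_j(1-2\cdot1_{A_j})$ has error at most $2$.

**Example 2.10 (continuity is needed).** In a one-period market let $S_T-S_0=\epsilon(1+R1_E)$ and $\xi=\epsilon$. Here $R\ge2$, $\epsilon$ is a fair sign, and $E$ is an independent event of probability $R^{-2}$. Position $0$ has maximal error $1$, and position $1$ has mean error $1/R$. A position of at least $1/2$ has maximal error at least $(R-1)/2$. A smaller position has mean error at least $(R-1)/(2R)$. So every hedge loses a factor $(R-1)/2$ for one of the two criteria.

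**Example 2.11 ($p>1$ is needed under drift).** In the Brownian filtration let $S_t=W_t+t$, $d\mathbb Q=e^{-W_T-T/2}d\mathbb P$ and $\xi=\operatorname{sign}W^\perp_{T/2}$. Put $F_n:=\{W_T-W_{T/2}<-n\}$. The bounded hedge with $V_T=\xi(1-1_{F_n}/\mathbb Q(F_n))$ has mean absolute error $\mathbb P(F_n)/\mathbb Q(F_n)$, which tends to $0$. By (2.8) under $\mathbb Q$, the claim is not replicable. So no hedge is within a finite factor of the optimal mean error.

## 3 Bounds for the average value at risk

Throughout this section Assumption 2.1 holds and $\kappa\in(0,1]$.

### 3.1 Preliminaries

A hedge $U$ meets the tolerance $a$ when $\xi\in[U_T-a/\kappa,\,U_T+a]$. With the barriers below, we switch when the moving intervals $[U_t-a/\kappa,U_t+a]$ and $[V_t-q/\kappa,V_t+q]$ stop overlapping. The probability of this event need not be small, and the proof does not estimate it.

**Lemma 3.1.** *Let $U,V\in\mathcal V$, $a\ge0$ and $q>0$. Let $U'$ be the switch from $U$ to $V$ with $c_+=a+q/\kappa$ and $c_-=a/\kappa+q$. Then*
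$$
f(U')-(a+mq)\le f(V)-q+\sup_{0<t\le T}|D_t-D_{t-}|, \tag{3.1}
$$
*and, for every $s\in[0,a]$,*
$$
\mathbb E(f(U')-s)^+\le\mathbb E(f(U)-s)^++m\,\mathbb E(f(V)-q)^+. \tag{3.2}
$$

*Proof.* Put $Y:=\xi-V_T$ and $\bar D:=V_T-U'_T$. The errors of $U$ and $U'$ are
$$
X:=\xi-U_T=Y+D_T,\qquad X':=\xi-U'_T=Y+\bar D.
$$
The distance from $\bar D$ to $[-c_-,c_+]$ is at most the largest jump of $D$. On this interval $\ell\le\max(a+q/\kappa,\,a+\kappa q)=a+q/\kappa$. Since $\ell$ is subadditive and $1$-Lipschitz, (3.1) follows.

For (3.2), put $\eta:=(\ell(Y)-q)^+$, so that
$$
-(q+\eta)/\kappa\le Y\le q+\eta. \tag{3.3}
$$
The function $\psi(x):=(\ell(x)-s)^+=\max(x-s,\,0,\,-\kappa x-s)$ satisfies, for all $x$,
$$
\psi(x)\le x-s+(1+\kappa)(s-x)^+, \tag{3.4}
$$
$$
\psi(x)\le-\kappa x-s+(1+\kappa)(x+s/\kappa)^+. \tag{3.5}
$$
Indeed, (3.4) is an equality for $x\ge s$, and for $x<s$ its right-hand side is $\kappa(s-x)\ge\psi(x)$. Likewise, (3.5) is an equality for $x\le-s/\kappa$, and otherwise its right-hand side is $x+s/\kappa\ge\psi(x)$.

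By right-continuity, $\{\tau\le T\}$ is the disjoint union of
$$
E_+:=\{\tau\le T,\ D_\tau\ge c_+\}\quad\text{and}\quad E_-:=\{\tau\le T,\ D_\tau\le-c_-\}.
$$
Both events lie in $\mathcal F_{\tau\wedge T}$. Since $D$ is a martingale, $\mathbb E[D_\tau1_{E_\pm}]=\mathbb E[D_T1_{E_\pm}]$.

On $E_+$ we have $c_+\le\bar D\le D_\tau$, including when $\tau=0$. By (3.3), $X'\ge a-\eta/\kappa\ge s-\eta/\kappa$. Then (3.4) gives
$$
\psi(X')\le X'-s+m\eta\le Y+D_\tau-s+m\eta.
$$
Taking expectations and replacing $D_\tau$ by $D_T$, we obtain
$$
\mathbb E[\psi(X')1_{E_+}]\le\mathbb E[(X-s+m\eta)1_{E_+}]\le\mathbb E[(\psi(X)+m\eta)1_{E_+}].
$$

On $E_-$ we have $D_\tau\le\bar D\le-c_-$, so $X'\le\eta-a/\kappa\le\eta-s/\kappa$. Since $1+\kappa\le m$, (3.5) gives
$$
\psi(X')\le-\kappa X'-s+m\eta\le-\kappa(Y+D_\tau)-s+m\eta.
$$
In the same way,
$$
\mathbb E[\psi(X')1_{E_-}]\le\mathbb E[(-\kappa X-s+m\eta)1_{E_-}]\le\mathbb E[(\psi(X)+m\eta)1_{E_-}].
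$$

On $\{\tau=\infty\}$ we have $X'=X$. Adding the three contributions proves (3.2). ∎

### 3.2 Proof of Theorem 2.2

We first iterate Lemma 3.1 along a chain.

**Lemma 3.2.** *Let $(V^i,q_i,b_i)_{i\le n}$ be some of the inputs of Theorem 2.2, relabelled so that $q_1<\dots<q_n$. Their chain satisfies, for every $k\le n$,*
$$
\mathbb E\Big(f(U^n)-m\sum_{i\le k}q_i\Big)^+\le m\sum_{i\ge k}b_i.
$$

*Proof.* Let $k\ge2$. At each time the jump of $U^{k-1}$ equals that of one of the inputs, so the jumps of $V^k-U^{k-1}$ are bounded by $\Delta$. Since $a_k=a_{k-1}+mq_k$, (3.1) gives
$$
\mathbb E(f(U^k)-a_k)^+\le b_k.
$$
This also holds for $k=1$, because $a_1\ge q_1$. For $i>k$ we have $a_k\le a_{i-1}$, so (3.2) applies with $s=a_k$ and gives
$$
\mathbb E(f(U^i)-a_k)^+\le\mathbb E(f(U^{i-1})-a_k)^++mb_i.
$$
Sum over $i=k+1,\dots,n$. ∎

The rounding makes both sums geometric.

**Lemma 3.3.** *For every $\theta$ and every $j\le J$ there is $k\le n$ such that*
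$$
q_{j_i}\le e^{i-k}\lceil q_j\rceil_\theta\ \ \text{for }i\le k,\qquad b_{j_i}\le e^{k-i}\lceil b_j\rceil_\theta\ \ \text{for }i\ge k.
$$
*Moreover, $\int_0^1\lceil x\rceil_\theta\,d\theta=(e-1)x$ for all $x\ge0$.*

*Proof.* Choose $k$ such that the rounded point with index $j_k$ lies below the one with index $j$ in both coordinates. Along the minimal points, the first coordinates strictly increase and the second coordinates strictly decrease. Of two distinct rounded numbers, the smaller is at most $1/e$ times the larger. This proves the first claim.

If $x>0$ and $\theta$ is uniform on $[0,1)$, then $\log(\lceil x\rceil_\theta/x)$ is uniform on $[0,1)$. This proves the second. ∎

Since $\sum_{i\ge0}e^{-i}=e/(e-1)$, the two lemmas give, for all $j$ and $\theta$,
$$
\mathbb E\Big(f(U(\theta))-\frac{C_\kappa}{e-1}\lceil q_j\rceil_\theta\Big)^+\le\frac{C_\kappa}{e-1}\lceil b_j\rceil_\theta.
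$$
The function $(x,s)\mapsto(\ell(x)-s)^+$ is jointly convex. Integrating over $\theta$ and applying Jensen's inequality yields (2.4). Taking $q=C_\kappa q_j$ in (2.1) yields (2.5). ∎

### 3.3 Proof of Corollary 2.3

By subadditivity of $x\mapsto x^+$, and by (2.1) applied to $\Delta$,
$$
q_j+\frac{b_j}{1-u_j}\le\overline{\mathrm{AVaR}}_{u_j}(f)+\mathrm{AVaR}_{u_j}(\Delta)+\varepsilon.
$$
Given $u\le u_J$, let $j$ be the least index with $u\le u_j$. Then $1-u\le(1+h)(1-u_j)$. For $X\ge0$ the function $v\mapsto(1-v)\mathrm{AVaR}_v(X)$ is nonincreasing, so $\mathrm{AVaR}_{u_j}(X)\le(1+h)\mathrm{AVaR}_u(X)$. Apply this to $\Delta$ and to every $f(V)$. The claim then follows from (2.5) and $1/(1-u)\le1/(1-u_j)$. ∎

## 4 Bounds for general law-invariant convex risk measures

### 4.1 Proof of Theorem 2.5

We use the following theorem of Yor [23]; see also [8, Chapter 15]. Let $S$ be an $\mathbb R^d$-valued local martingale. If the integrals $\int H^n dS$ are martingales on $[0,T]$ and their terminal values converge in $\mathbb L^1$, then the limit is the terminal value of a martingale $\int H\,dS$.

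Since $V_0=\mathbb EV_T$ and $I$ is closed, the convex set $\{V_T:V\in\mathcal V\}$ is therefore closed in $\mathbb L^1$, and hence weakly closed.

Put $\pi(q):=\inf_{V\in\mathcal V}\mathbb E(f(V)-q)^+$. This function is $1$-Lipschitz and tends to $0$ as $q\to\infty$. For each rational $q\ge0$ and each integer $i\ge1$, choose a hedge $V$ with
$$
b:=\mathbb E(f(V)-q)^+\le\pi(q)+1/i.
$$
Enumerate the resulting triples $(V,q,b)$, and let $\widetilde V^n$ be the aggregate of the first $n$. Here $\Delta=0$, so Theorem 2.2 gives
$$
\limsup_{n\to\infty}\mathbb E\big(f(\widetilde V^n)-C_\kappa q\big)^+\le C_\kappa\pi(q)\qquad\text{for all rational }q\ge0. \tag{4.1}
$$

Since $\pi(q)\to0$ and each $f(\widetilde V^n)$ is integrable, (4.1) shows that these variables are uniformly integrable. So are the $\widetilde V^n_T$, because $|\widetilde V^n_T|\le|\xi|+f(\widetilde V^n)/\kappa$. By the Dunford–Pettis theorem, a subsequence converges weakly in $\mathbb L^1$. Its limit is $V_T^*$ for some $V^*\in\mathcal V$.

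The functional $G\mapsto\mathbb E(\ell(\xi-G)-C_\kappa q)^+$ is convex and continuous on $\mathbb L^1$, hence weakly lower semicontinuous. Thus (4.1) gives (2.6) for rational $q$, and continuity in $q$ gives it for all $q\ge0$.

By (2.1) and (2.6), $\mathrm{AVaR}_u(f(V^*)/C_\kappa)\le\overline{\mathrm{AVaR}}_u(f)$ for every $u$. Inserting this into (2.3) proves the remaining assertions. ∎

### 4.2 Proof of Theorem 2.6

The last assertion follows from the first by integrating over $u$. We begin with case (i) and $I=\mathbb R$.

**Step 1: the claim.** Fix $\alpha>1$, $n\ge1$ and $\delta\in(0,1)$, and split $[0,T]$ into $2n$ intervals. For $j\le n$, choose events as follows:

- $B_j$ has probability $\delta$ and is determined by the increment of $W^\perp$ over interval $2j-1$;
- $A_j$ has probability $1-1/\alpha$ and is determined by the increment of $W$ over interval $2j$.

Let $\nu\in\{1,\dots,n,\infty\}$ be the first $j$ for which $A_j$ occurs. Let $\sigma\in\{0,\dots,n\}$ be the largest $j$ for which $B_1,\dots,B_j$ all occur. Then $\nu$ and $\sigma$ are independent, and for $1\le j\le n$,
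$$
\mathbb P(\nu=j)=(\alpha-1)\alpha^{-j},\qquad\mathbb P(\sigma\ge j)=\delta^j.
$$
Put
$$
\xi:=\alpha^\nu1_{\{\nu\le\sigma\}}.
$$
This contract pays a growing amount at a date set by the market, unless it has lapsed earlier for a reason that cannot be hedged.

For $1\le k\le n$ let $w_k:=\mathbb P(\nu\wedge n=k)$ and $u_k:=1-w_k\delta^k$. Let $w_0:=1/\kappa$ and $u_0:=\delta$. The weights $w_0,\dots,w_n$ sum to $m$, so
$$
\rho:=\frac1m\sum_{k=0}^nw_k\,\mathrm{AVaR}_{u_k}
$$
is a spectral risk measure.

**Step 2: a lower bound for every hedge.** Put
$$
Z:=\delta^{-(\nu\wedge n)}1_{\{\sigma\ge\nu\wedge n\}},\qquad Z':=\frac{1_{\{\sigma=0\}}}{1-\delta}.
$$
By telescoping,
$$
Z=1+\sum_{j=1}^n\delta^{-j}1_{\{\nu\ge j,\ \sigma\ge j-1\}}(1_{B_j}-\delta),\qquad Z'=1-\frac{1_{B_1}-\delta}{1-\delta}.
$$
The event $\{\nu\ge j,\sigma\ge j-1\}$ is known at the start of interval $2j-1$. Hence (2.8) applies to $G=Z-Z'$. Moreover, $Z'\xi=0$ and
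$$
\mathbb E[Z\xi]=\sum_{j=1}^n\mathbb P(\nu=j)\alpha^j=n(\alpha-1).
$$
Since $x\le\ell(x)$ and $-x\le\ell(x)/\kappa$, every hedge satisfies
$$
\begin{aligned}
n(\alpha-1)&=\mathbb E[(Z-Z')(\xi-V_T)]\le\mathbb E[Zf(V)]+\kappa^{-1}\mathbb E[Z'f(V)]\\
&=\sum_{k=1}^nw_k\,\mathbb E[f(V)\mid\nu\wedge n=k,\ \sigma\ge k]+w_0\,\mathbb E[f(V)\mid\sigma=0].
\end{aligned}
$$
The conditioning events have probabilities $1-u_k$ and $1-u_0$, respectively. By (2.2),
$$
m\,\overline\rho(f)\ge n(\alpha-1). \tag{4.2}
$$

**Step 3: a good hedge for each level.** For $1\le k\le n$, we replicate the payments due up to date $k$ as if no lapse could occur, and we stop trading if a lapse does occur. Put
$$
M_j^k:=\mathbb E\big[\alpha^\nu1_{\{\nu\le k\}}\mid1_{A_1},\dots,1_{A_j}\big],\qquad q_k:=\frac{(\alpha-1)\alpha^k}{C_\kappa\log\alpha}.
$$
We have
$$
M^k_\sigma=M^k_0+\sum_{j=1}^n1_{\{\sigma\ge j\}}(M^k_j-M^k_{j-1}).
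$$
The $j$th summand is $1_{A_j}-\mathbb P(A_j)$ times a bounded variable known at the start of interval $2j$. So there is a hedge $V^k$ with $V^k_T=M^k_\sigma-q_k$.

Suppose that $\sigma\le k$. If $\nu\le\sigma$, then $M_\sigma^k=\alpha^\nu=\xi$. If $\nu>\sigma$, then $\xi=0$ and
$$
0\le M^k_\sigma=\sum_{j=\sigma+1}^k(\alpha-1)\alpha^{-(j-\sigma)}\alpha^j=(\alpha-1)(k-\sigma)\alpha^\sigma\le mq_k.
$$
The last step uses $x\alpha^{-x}\le1/(e\log\alpha)$ with $x=k-\sigma$. In both cases $\xi-V_T^k\in[-q_k/\kappa,q_k]$, which means that $f(V^k)\le q_k$.

The event $\{\sigma>k\}$ has probability at most $\delta^{k+1}$. On it $f(V^k)\le q_k+\alpha^n$, because $\xi$ and $M_\sigma^k$ lie in $[0,\alpha^n]$. By (2.1),
$$
\overline{\mathrm{AVaR}}_{u_k}(f)\le q_k+\alpha^n\delta/w_k.
$$
For $k=0$, the hedge $V^0=0$ gives $\overline{\mathrm{AVaR}}_{u_0}(f)\le\alpha^n\delta/(1-\delta)$. Finally,
$$
\sum_{k=1}^nw_k\alpha^k=(n-1)(\alpha-1)+\alpha=n(\alpha-1)+1.
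$$
Therefore
$$
m\,\underline\rho(f)\le\frac{\alpha-1}{C_\kappa\log\alpha}\big(n(\alpha-1)+1\big)+\alpha^n\delta\Big(n+\frac1{\kappa(1-\delta)}\Big). \tag{4.3}
$$

As $\delta\to0$, the ratio of the right-hand sides of (4.2) and (4.3) tends to
$$
C_\kappa\cdot\frac{\log\alpha}{\alpha-1}\cdot\frac{n(\alpha-1)}{n(\alpha-1)+1}.
$$
This exceeds $C$ if we first take $\alpha$ close to $1$ and then $n$ large. This proves (i) for $I=\mathbb R$.

**Step 4: general $I$.** By adding a constant to the claim, we may assume $0\in I$. Carry out the construction on $[T/2,T]$, and let $F$ be an event of probability $\varepsilon$ determined by $W_{T/2}$. Replace $\xi$ by $\xi1_F$ and each $u_k$ by $1-\varepsilon(1-u_k)$.

Step 2, with $G=(Z-Z')1_F/\varepsilon$, gives (4.2) again. In Step 3, use the terminal values
$$
V_T^k1_F-\frac\varepsilon{1-\varepsilon}V_0^k1_{F^c}=V_0^k\,\frac{1_F-\varepsilon}{1-\varepsilon}+1_F(V^k_T-V^k_0),
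$$
which require no initial capital. For $X\ge0$ independent of $F$, (2.1) gives $\mathrm{AVaR}_{1-\varepsilon(1-u)}(X1_F)=\mathrm{AVaR}_u(X)$. So (4.3) holds with an additional term $O(\varepsilon)$. Taking $\varepsilon$ small completes the proof of (i).

**Case (ii).** Now $x\le\ell(x)\le x^+$. Let $A$ be determined by $W_{T/2}$ and $B$ by $W^\perp_T-W^\perp_{T/2}$, each with probability $\varepsilon$. Put
$$
\xi:=1_{A\cap B},\qquad Z:=1+1_A(1_B/\varepsilon-1),\qquad\rho:=(1-\varepsilon)\mathrm{AVaR}_\varepsilon+\varepsilon\,\mathrm{AVaR}_{1-\varepsilon^2}.
$$
Every hedge has $\mathbb EV_T=0$. By (2.8) and (2.2),
$$
\varepsilon=\mathbb E[Z(\xi-V_T)]\le(1-\varepsilon)\mathbb E[f(V)\mid A^c]+\varepsilon\,\mathbb E[f(V)\mid A\cap B]\le\rho(f(V)).
$$
The hedge $0$ gives $\overline{\mathrm{AVaR}}_\varepsilon(f)\le\varepsilon^2/(1-\varepsilon)$. The hedge with $V_T=1_A-\varepsilon$ has $f(V)\le\varepsilon$, so $\overline{\mathrm{AVaR}}_{1-\varepsilon^2}(f)\le\varepsilon$. Thus $\underline\rho(f)\le2\varepsilon^2$, while $\overline\rho(f)\ge\varepsilon$. Take $\varepsilon$ small. ∎

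Both hedges used in case (ii) have the form $V_T=r(1_A-\varepsilon)$ with $r\in[0,1]$. With $\kappa=-1$, this is the linear one-parameter counterexample announced in the introduction.

### 4.3 Proof of Theorem 2.8

Optional stopping is now available only under $\mathbb Q$. We therefore widen the barriers, so that the probability of a switch can be estimated. For $V\in\mathcal V_p$ and $s\ge0$, put
$$
\Phi(V,s):=\big\|(|\xi-V_T|-s)^+\big\|_p.
$$
This function is jointly convex, and it is nonincreasing and $1$-Lipschitz in $s$. Note that $K\ge1$ by Jensen's inequality.

**Lemma 4.1.** *Let $U,V\in\mathcal V_p$, $a\ge0$ and $q>0$. The switch $U'$ from $U$ to $V$ with $c_\pm=2(a+q)$ belongs to $\mathcal V_p$. It satisfies $\Phi(U',2a+3q)\le\Phi(V,q)$ and*
$$
\Phi(U',s)\le\Phi(U,s)+3K\,\Phi(U,a)+4K\,\Phi(V,q)\qquad\text{for all }s\ge0.
$$

*Proof.* Put $\eta_U:=(|\xi-U_T|-a)^+$ and $\eta_V:=(|\xi-V_T|-q)^+$. By continuity, $|V_T-U'_T|\le2(a+q)$. Hence
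$$
|\xi-U'_T|\le2a+3q+\eta_V. \tag{4.4}
$$
Since $U'$ is a $\mathbb Q$-martingale, this gives the first two assertions.

We have $|D_T|\le a+q+\eta_U+\eta_V$. On $E:=\{\tau\le T\}$, Bayes' rule, the conditional Hölder inequality and (2.7) give
$$
2(a+q)\le|D_\tau|\le\mathbb E^{\mathbb Q}\big[|D_T|\mid\mathcal F_{\tau\wedge T}\big]\le a+q+K\,\mathbb E\big[(\eta_U+\eta_V)^p\mid\mathcal F_{\tau\wedge T}\big]^{1/p}.
$$
It follows that $(a+q)\mathbb P(E)^{1/p}\le K(\|\eta_U\|_p+\|\eta_V\|_p)$. Outside $E$ we have $U'_T=U_T$, so (4.4) yields
$$
(|\xi-U'_T|-s)^+\le(|\xi-U_T|-s)^++3(a+q)1_E+\eta_V.
$$
Take $\mathbb L^p$ norms. ∎

Given finitely many pairs $(V^j,q_j)$, put $b_j:=\Phi(V^j,q_j)$. Form chains with the barriers $c_\pm=2(a_{k-1}+q_k)$, where now $a_k:=3\sum_{i\le k}2^{k-i}q_i$. Then $a_k=2a_{k-1}+3q_k$, so Lemma 4.1 gives $\Phi(U^k,a_k)\le b_k$ and
$$
\Phi(U^n,a_k)\le b_k+\sum_{i>k}(3Kb_{i-1}+4Kb_i)\le7K\sum_{i\ge k}b_i.
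$$
Round as before. By Lemma 3.3,
$$
\Phi\Big(U(\theta),\frac{3e}{e-2}\lceil q_j\rceil_\theta\Big)\le\frac{7eK}{e-1}\lceil b_j\rceil_\theta.
$$
Since $3e(e-1)/(e-2)<20$ and $7e<20$, averaging over $\theta$ gives $\Phi(\widetilde V,20q_j)\le20Kb_j$ for all $j$.

Now repeat the argument of Section 4.1 with $\pi(q):=\inf_{V\in\mathcal V_p}\Phi(V,q)$. The case $q=0$ shows that the terminal values of the aggregates are bounded in $\mathbb L^p(\mathbb P)$, so a subsequence converges weakly. Since $L_T\in\mathbb L^{p'}$, convergence in $\mathbb L^p(\mathbb P)$ implies convergence in $\mathbb L^1(\mathbb Q)$. By Yor's theorem under $\mathbb Q$, the convex set $\{V_T:V\in\mathcal V_p\}$ is thus closed in $\mathbb L^p(\mathbb P)$, and hence weakly closed. Weak lower semicontinuity gives $V^*\in\mathcal V_p$ with
$$
\Phi(V^*,20q)\le20K\,\Phi(V,q)\qquad\text{for all }V\in\mathcal V_p,\ q\ge0. \tag{4.5}
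$$

Put $N_u(X):=\mathrm{AVaR}_u(|X|^p)^{1/p}$. By the dual formula for $\mathrm{AVaR}_u$, this is a monotone norm with $N_u(1)=1$ and $N_u\le(1-u)^{-1/p}\|\cdot\|_p$. Fix $V$, and let $q$ be a $u$-quantile of $|\xi-V_T|$, with $q=0$ if $u=0$. Since $x^p-q^p\ge(x-q)^p$ for $x\ge q$, (2.1) gives
$$
N_u(\xi-V_T)^p\ge q^p+\frac{\Phi(V,q)^p}{1-u}.
$$
Combining this with (4.5), we obtain
$$
N_u(\xi-V_T^*)\le20q+\frac{20K\,\Phi(V,q)}{(1-u)^{1/p}}\le40K\,N_u(\xi-V_T).
$$
The assertion about $\rho$ follows from (2.3). ∎

## 5 Appendix

We prove Corollary 2.7. Put $\mathrm{Sp}_u(X):=\mathrm{AVaR}_u(X)+\mathrm{AVaR}_u(-X)$. By (2.1),
$$
\mathrm{Sp}_u(X)=\inf_{x,y\in\mathbb R}\Big(y-x+\frac{\mathbb E[(X-y)^++(x-X)^+]}{1-u}\Big).
$$
For $u\ge1/2$ the infimum is attained at $x=F_X^{-1}(1-u)$ and $y=F_X^{-1}(u)$, so we may restrict to $x\le y$. Writing $x=c-q$ and $y=c+q$ with $q\ge0$, we find
$$
\mathrm{Sp}_u(X)=2\inf_{c\in\mathbb R}\mathrm{AVaR}_{2u-1}(|X-c|).
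$$
Since $I=\mathbb R$, the process $V+c$ is a hedge whenever $V$ is. Theorem 2.5 therefore gives, for every $V$ and $u\ge1/2$,
$$
\mathrm{Sp}_u(\xi-V_T^*)\le2\,\mathrm{AVaR}_{2u-1}(|\xi-V_T^*|)\le2e\,\mathrm{Sp}_u(\xi-V_T).
$$
For $0<u<1/2$, the identity $(1-u)\mathrm{AVaR}_u(X)=\mathbb EX+u\,\mathrm{AVaR}_{1-u}(-X)$ shows that $(1-u)\mathrm{Sp}_u=u\,\mathrm{Sp}_{1-u}$. Also $\mathrm{Sp}_0=0$. So $\mathrm{Sp}_u(\xi-V_T^*)\le2e\,\mathrm{Sp}_u(\xi-V_T)$ for all $u\in[0,1)$, and it remains to integrate against $\gamma$. ∎
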